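# The Sample Complexity of Composite Finite Sums in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many component evaluations are needed to find a stationary point of $f(\frac1n\sum_i g_i(x))+r(x)$ when smoothness is measured in a general norm on the range of the $g_i$. For the Euclidean norm, the outer function is known to add nothing to the $O(n+\sqrt n/\epsilon)$ cost of an ordinary finite sum. We show that this depends on the norm. Over norms with smoothness constant $K\in[1,\infty]$, the optimal complexity is

$$n+\frac{\sqrt n}{\epsilon}+\min\Big\{\frac{\sqrt{Kn}}{\epsilon},\ K^{1/4}\Big(\frac n\epsilon\Big)^{3/4},\ \frac{n^{2/3}}{\epsilon},\ \Big(\frac n\epsilon\Big)^{4/5}\Big\}.$$

Thus smooth composition can be polynomially harder than finite-sum minimization, but its cost stops growing with $K$. In particular, the $n^{2/3}$ rate of composite SAGA holds in every norm, and is optimal in this generality when $n\ge\epsilon^{-3/2}$. The lower bound covers all randomized algorithms, even those that know $f$ completely.

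## 1. Introduction

This paper concerns the problem

$$\underset{x\in\mathbf R^d}{\text{minimize}}\quad f\Big(\frac1n\sum_{i=1}^n g_i(x)\Big)+r(x).\tag{1}$$

Here $\mathbf R^d$ is Euclidean, $Y$ is a finite-dimensional normed space, $g_i:\mathbf R^d\to Y$ and $f:Y\to\mathbf R$ are smooth, and $r$ is closed and convex. The composition need not be convex.

For Euclidean $Y$, Zhang & Xiao (2019a) proved that their composite SAGA method (C-SAGA) solves (1) with $O(n+n^{2/3}/\epsilon)$ samples, just as SAGA does without $f$. They took this as evidence that smooth composition has no extra cost. They also proposed (1) as a first model for objectives more complicated than an empirical risk.

For such objectives the natural norm is often not Euclidean. Suppose $g_i(x)$ is a predicted probability distribution and $f(y)=\log\sum_j\exp\langle a_j,y\rangle$ is a soft worst case over tests with $\|a_j\|_\infty\le1$. In the $\ell_1$ norm, $f$ and $f'$ are 1-Lipschitz. In the Euclidean norm, the constant of $f'$ can be as large as $\dim Y$. The usual analysis does not transfer to $\ell_1$, because sample means have no dimension-free convergence rate there.

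We measure the geometry in the standard way. A norm is **$K$-smooth** if

$$\|y+u\|^2+\|y-u\|^2\le2\|y\|^2+2K\|u\|^2\qquad\text{for all }y,u.\tag{2}$$

Euclidean norms have $K=1$. For $p\ge2$, $L_p$ has $K=p-1$ (Ball et al., 1994; Pinelis, 1994). By convention, every norm is $\infty$-smooth. We ask for the exact cost of (1) in terms of $n$, $\epsilon$ and $K$.

### 1.1. Related Work

Stochastic methods for compositions were analyzed by Wang et al. (2017), and SVRG-type methods by Lian et al. (2017) and Huo et al. (2018). Zhang & Xiao (2019b) improved the rate of C-SAGA to $O(n+\sqrt n/\epsilon)$ using the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). These results are Euclidean. Wu & Grimmer (2024) allow operator-norm bounds on the Jacobians for nonsmooth $f$, at a logarithmic cost in the dimension. Mou et al. (2022) study variance reduction for fixed-point equations in Banach spaces.

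For ordinary finite sums, Fang et al. (2018) proved an $\Omega(\sqrt n/\epsilon)$ bound under average smoothness, and Peng et al. (2026) proved it under individual smoothness. We know of no published lower bound that separates the smooth problem (1) from ordinary finite sums.

We use several existing ideas. The Taylor correction and the truncated proximal step appear in Zhang & Xiao (2022) and Zhang & Xiao (2021), respectively. Hidden chains, radial truncation and smooth selection of one active link come from Carmon et al. (2020) and Arjevani et al. (2023). Our hard instance also uses replicated secret sharing (Ito et al., 1987) and the product feature map of Stoudenmire & Schwab (2016). It is motivated by the fact that adaptive queries exhaust a sample (Hardt & Ullman, 2014; Steinke & Ullman, 2015).

### 1.2. Contributions and Outline

Let $\tau_1\ge1$ solve

$$\tau_1^2\,\min\{1,\tau_1^2\epsilon\}\,\min\{K,\tau_1\}=n,\tag{3}$$

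and put

$$\mathcal C(n,\epsilon,K)=n+\frac{\sqrt n}{\epsilon}+\frac n{\tau_1\epsilon}.$$

Solving (3) gives the formula in the abstract. We prove that the sample complexity of (1) is $\Theta(\mathcal C)$ for all $n$, all $K$ and all small $\epsilon$, with no logarithmic gaps.

When $K=O(1)$, this is the Euclidean rate. For arbitrary norms there are four regimes.

| Number of components | Optimal complexity |
|---|---|
| $n\le\epsilon^{-2/3}$ | $\sqrt n/\epsilon$ |
| $\epsilon^{-2/3}\le n\le\epsilon^{-3/2}$ | $(n/\epsilon)^{4/5}$ |
| $\epsilon^{-3/2}\le n\le\epsilon^{-3}$ | $n^{2/3}/\epsilon$ |
| $n\ge\epsilon^{-3}$ | $n$ |

Section 2 presents the method. Section 3 gives the upper bound and extends C-SAGA to every norm. Section 4 gives the lower bound, and Section 5 discusses its scope. Proofs are in the appendices. Throughout, $C$ and $c$ denote positive absolute constants.

## 2. A Two-Mode Variance-Reduced Method

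Write $g=\frac1n\sum_i g_i$, $F=f\circ g$ and $\Phi=F+r$. A *query* returns $g_i(x)$ and $g_i'(x)$ for one pair $(i,x)$. We seek a random point with $\mathbf E\|\mathcal G(x)\|^2\le\epsilon$, where

$$\mathcal G(x)=2\big(x-\mathbf{prox}_{r/2}(x-F'(x)/2)\big).$$

When $r=0$, we have $\mathcal G=F'$.

The method runs in epochs. Given the first point $x_0$ of an epoch, define

$$\bar y(x)=g(x_0)+g'(x_0)(x-x_0),\qquad \Delta_i(x)=g_i(x)-g_i(x_0)-g_i'(x_0)(x-x_0).$$

A subscript $S$ denotes an average over a batch $S$, and $*$ denotes the adjoint.

**Algorithm 1**

**Input:** initial point $x^0$, epoch length $\tau$, batch size $s$. Set $\rho=\sqrt{\epsilon/7}$ and $T=\tau+\lceil\rho^{-2}\rceil$.

Repeat the following epoch until at least $T$ short steps have occurred.

1. Call the current point $x_0$. Compute $g(x_0)$ and $g'(x_0)$. Set $y_0=g(x_0)$ and $v_0=w_0=F'(x_0)$.
2. For $t=0,\dots,\tau-1$, do the following, skipping (a) and (b) when $t=0$.

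   (a) Draw independent batches $S_t,S_t'$ of $s$ uniform indices, with replacement. If $K\le\tau$, set
   $$y_t=\tilde y_t=\bar y(x_t)+\sum_{k=1}^t\big(\Delta_{S_k}(x_k)-\Delta_{S_k}(x_{k-1})\big).$$
   If $K>\tau$, set $y_t=\bar y(x_t)$ and $\tilde y_t=y_t+\Delta_{S_t}(x_t)$.

   (b) Set
   $$\begin{aligned}w_t&=w_{t-1}+g'_{S_t'}(x_t)^*f'(y_t)-g'_{S_t'}(x_{t-1})^*f'(y_{t-1}),\\ v_t&=w_t+g'_{S_t'}(x_t)^*\big(f'(\tilde y_t)-f'(y_t)\big).\end{aligned}$$

   (c) Set $G_t=2(x_t-\mathbf{prox}_{r/2}(x_t-v_t/2))$ and
   $$x_{t+1}=x_t-\tfrac12\min\{1,\rho/\|G_t\|\}\,G_t.$$
   Call the step *short* if $\|G_t\|\le\rho$.

**Output:** the starting point of a uniformly chosen short step.

In the first mode, $\tilde y_t$ is close to $g(x_t)$ in norm. In the second it need not be, but it uses fresh samples, and this turns out to suffice.

## 3. Convergence Analysis: The Upper Bound

We measure $f'$ in the dual norm and $g_i'$ in the operator norm.

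**Assumption 1.** *The maps $f,f',g_i,g_i'$ are 1-Lipschitz, $r$ is closed and convex, and $\Phi(x^0)-\inf\Phi\le1$.*

This is the assumption of Zhang & Xiao (2019a), with unit constants and a general norm. It makes $F'$ 2-Lipschitz.

**Theorem 1.** *Suppose Assumption 1 holds, $Y$ is $K$-smooth and $0<\epsilon\le1$. Choose*

$$\tau=\lfloor\min\{\sqrt n,\tau_1\}\rfloor,\qquad a=\min\{2,\tau\rho\},\qquad s=\big\lceil504\,\tau(1+a^2\min\{K,\tau\})\big\rceil.$$

*Then Algorithm 1 returns $x$ with $\mathbf E\|\mathcal G(x)\|^2\le\epsilon$ after $O(\mathcal C(n,\epsilon,K))$ queries in expectation.*

### 3.1. Outline of Analysis

The first lemma holds in every norm. Its proof combines Lindeberg's replacement argument, Landau's interpolation inequality and the Efron–Stein inequality.

**Lemma 1.** *Let $f'$ be $L$-Lipschitz, let $J:\mathbf R^d\to Y$ be linear, and let $\xi_j$ be independent mean-zero vectors in $Y$. For every $y$,*

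$$\mathbf E\Big\|J^*\Big(f'\Big(y+\sum_j\xi_j\Big)-f'(y)\Big)\Big\|^2\le5L^2\|J\|^2\sum_j\mathbf E\|\xi_j\|^2.$$

This controls the second mode, while (2) controls the first.

**Lemma 2.** *Under the conditions of Theorem 1, and conditionally on the history before an epoch, each step of that epoch satisfies $\mathbf E\|v_t-F'(x_t)\|^2\le\rho^2/8$.*

Theorem 1 then follows from a descent argument.

Lemma 1 also applies to C-SAGA. Given reference points $\alpha_i$ and one batch $S$ of size $s$, that method estimates $F'(x)$ by $z^*f'(y)$. Here

$$y=\frac1n\sum_i g_i(\alpha_i)+\frac1s\sum_{j\in S}\big(g_j(x)-g_j(\alpha_j)\big),$$

and $z$ is the same expression with Jacobians.

**Proposition 1.** *Under Assumption 1, in every norm,*

$$\mathbf E\|z^*f'(y)-F'(x)\|^2\le\frac C{sn}\sum_i\|x-\alpha_i\|^2.$$

This is the last inequality of Lemma 1 in Zhang & Xiao (2019a), with a different constant. The rest of the proof of their Theorem 1 takes place in $\mathbf R^d$. Their $O(n+n^{2/3}/\epsilon)$ bound therefore holds in every norm.

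## 4. A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $n\ge1$, $K\in[1,\infty]$ and $0<\epsilon\le\epsilon_0$, there exist a $K$-smooth space $Y$, a function $f$, and a finite family of tuples $(g_1,\dots,g_n)$ satisfying Assumption 1 with $r=0$ and $x^0=0$. Any randomized algorithm that attains $\mathbf E\|F'(x)\|^2\le\epsilon$ on the whole family makes at least $c\,\mathcal C(n,\epsilon,K)$ expected queries on some member.*

The algorithm may know $Y$, $f$ and the family. In particular, C-SAGA is optimal when $K\ge n^{1/3}$ and $n\ge\epsilon^{-3/2}$.

The main ingredient is a *lock*. This is a smooth function with initial gap $O(N)$ whose stationary points cannot be found without querying more than half of $N$ components. A *stage* consists of about $n/N$ parallel locks, so it costs $\Omega(n)$ queries. Stages are activated one after another by slowly varying switches.

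We fix the following scalar functions, and apply them to vectors entrywise.

- $\chi$ is smooth, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and is strictly increasing in between.
- $\kappa$ is smooth and supported in $[-\frac14,\frac14]$. It satisfies $|\kappa(s)|\le|s|$, and $\kappa(s)=s$ for $|s|\le\frac18$.
- $q$ is smooth, with $q(s)=s$ for $|s|\le2$. Its derivative lies in $[0,1]$ and has compact support.
- $\omega(u)=\sqrt{1+u}$.
- $V(1)=0$, with $V'(s)=-|s|$ for $s\le\frac12$ and $V'(s)=s-1$ for $s\ge\frac12$.

Thus

$$|V'(s)|=\operatorname{dist}(s,\{0,1\}),\qquad V(0)=\tfrac14,\qquad \tfrac16(s-1)^2\le V(s)\le\tfrac12(s-1)^2.\tag{4}$$

A set $I$ of coordinates is **invariant** for a function if its gradient is supported on $I$ at every point supported on $I$.

### 4.1. The Lock

Let $N$ be even and $\mathcal T=\{T\subset[N]:|T|=N/2\}$. Later, each $T$ will carry a secret known exactly to its members. Any $N/2$ components then miss at least one secret. The lock must detect this omission, among exponentially many secrets, in only $N$ levels.

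For $v\in\mathbf R^{\mathcal T}$, define a unit vector indexed by subsets $S\subseteq\mathcal T$:

$$\Psi(v)_S=\prod_{T\in S}\sin v_T\prod_{T\notin S}\cos v_T.$$

For $0\le t\le N$, let $a_t=2^{t-N}\pi/4$ and $w_t=\Psi(a_t\mathbf1)$. Then $\mu_t=w_t^2$ is a probability measure on subsets of $\mathcal T$, and $\mu_N$ is uniform. Let $\mathcal H_t=L^2(\mu_t)$. Entrywise multiplication by $w_t$ is an isometry from $\mathcal H_t$ to the standard Euclidean space. Define

$$M_t\xi=D\Psi(a_t\mathbf1)^*(w_t\xi).$$

**Lemma 3.** *The derivative $D\Psi(v)$ is an isometry, and the derivatives of $\Psi$ of each fixed order are bounded independently of $N$. There is an absolute $\delta_1>0$ such that, for $t<N$ and $\|\xi-\mathbf1\|_{\mathcal H_t}<\delta_1$, the function $v\mapsto\langle w_t\xi,\Psi(v)\rangle$ has a nondegenerate critical point*

$$v_t(\xi)=a_t\mathbf1+M_t(\xi-\mathbf1)+O(\|\xi-\mathbf1\|^2).$$

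*The critical value is positive, and $\|v_t(\xi)\|_\infty<\pi/2$. The map $v_t$ is smooth, with first and second derivatives bounded by $C$.*

For $t=1,\dots,N$, the lock has variables

$$\xi_t\in\mathcal H_t,\qquad \theta_t=(\theta_t^0,\theta_t^1)\in\mathbf R\oplus\mathcal H_{t-1},\qquad z_t=(z_t^0,z_t^1)\in\mathbf R\oplus\mathbf R^{\mathcal T}.$$

Fix $\xi_0$ to be the indicator of the empty set. Level $t$ is complete when $\xi_t\approx\mathbf1$. The variable $\theta_t$ requests a correction to level $t-1$, and $z_t$ receives it. The corrected level is then doubled and pushes $\xi_t$ toward $\mathbf1$.

Let $\delta,\lambda>0$ be small constants. Put $u_t=\int V(\xi_t)\,d\mu_t$ and $o(u)=1-\chi(u/\delta^2-2)$. The request is defined by

$$\begin{aligned}e_t&=\big(1-\chi(u_{t-1}/\delta^2-1)\big)\,\chi(2u_t/\delta^2-1),\\ B_t&=e_t\big(1,\ \mathbf1-\chi(\xi_{t-1})\big),\\ P_t&=\|\theta_t\|^2-2\langle q(\theta_t),B_t\rangle+\|B_t\|^2,\\ \zeta(\theta)_t&=(\theta_t^0,\ M_{t-1}\theta_t^1)\big/\sqrt{1+\|\theta\|^2}.\end{aligned}$$

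Norms without a level index include all $N$ levels. With $v=v_{t-1}(\xi_{t-1})$, the push is

$$\Theta_t=o(u_{t-1})\,w_t^{-1}\big[z_t^0\Psi(2v)+2D\Psi(2v)z_t^1\big]\in\mathcal H_t.$$

It is set to zero where $o(u_{t-1})=0$. By (4), it is well defined if $18\delta^2<\delta_1^2$. Finally, set

$$\begin{aligned}\Gamma&=\big(1-\chi(\|z\|^2+\|\kappa(\xi)\|^2-4)\big)\sum_{t=1}^N\langle q(\Theta_t),\kappa(\xi_t)\rangle,\\ H&=\sum_{t=1}^N\big(\omega(u_t)+\omega(P_t)\big)-\lambda\Gamma,\\ G_\sigma&=H+\omega\big(\|z-\sigma\zeta(\theta)\|^2+\|z^\perp\|^2\big).\end{aligned}$$

Here $\sigma\in[0,1]$, and $z^\perp$ is an extra Euclidean variable of any dimension.

**Lemma 4.** *There are absolute constants $\delta,\lambda,c_0,N_0>0$ such that the following hold for $N\ge N_0$.*

*(a) $H\ge-C$, $H(0)\le CN$, $\|\nabla H\|\le C\sqrt N$, and $\nabla H$ is $C$-Lipschitz.*

*(b) For $\mathcal A\subseteq\mathcal T$, let $I(\mathcal A)$ consist of all coordinates of $\theta$, all $z_t^0$, the $z_t^1(T)$ with $T\in\mathcal A$, and the $\xi_t(S)$ with $S\subseteq\mathcal A$. Then $I(\mathcal A)$ is invariant for $H$. If $\mathcal A\ne\mathcal T$, points supported on it have $o(u_N)=0$.*

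*(c) If $\|\nabla G_1\|\le c_0$, then $o(u_N)=1$.*

### 4.2. Chaining and Hiding the Locks

Take $m$ stages, each with $b$ locks and one scalar clock $\gamma_k$. Each lock has weight $1/b$ in the Euclidean inner product. For $\tau\ge4$, define $W\ge0$ by $W(\tau)=0$ and

$$W'(\gamma)=\begin{cases}-\min\{1,|\gamma|\},&\gamma\le\tau/2,\\ \max\{-1,\min\{1,\gamma-\tau\}\},&\gamma\ge\tau/2.\end{cases}$$

A superscript $kj$ refers to lock $j$ of stage $k$. Put $d_0=1$ and

$$d_k=\chi\Big(\frac4b\sum_j o(u_N^{kj})-2\Big),\qquad \sigma_k=\chi\Big(\frac{4\gamma_k}\tau-2\Big)\Big[1-\chi\Big(\sum_{l>k}\chi\Big(\frac{4\gamma_l}\tau-1\Big)^2\Big)\Big].$$

Define

$$\begin{aligned}h&=\sum_k\Big[\frac1b\sum_jH^{kj}+W(\gamma_k)-\lambda d_{k-1}\kappa(\gamma_k)\Big],\\ F^\circ&=\sum_k\Big[\frac1b\sum_jG_{\sigma_k}^{kj}+W(\gamma_k)-\lambda d_{k-1}\kappa(\gamma_k)\Big].\end{aligned}$$

**Lemma 5.** *There are absolute constants $\tau_0,c_1>0$ such that the following hold for $\tau\ge\tau_0$.*

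*(a) At each point, at most one switch $\sigma_k$ has a nonzero value or derivative. Its gradient and Hessian are bounded by $C/\tau$ and $C/\tau^2$.*

*(b) If $|\gamma_m|\le1$, then $\|\nabla F^\circ\|\ge c_1$.*

*(c) $\langle\nabla F^\circ(X),X\rangle$ has a finite lower bound that is independent of the dimension of $z^\perp$.*

Randomized algorithms can make unknown coordinates small but nonzero. The next technical lemma handles this. It plays the role of the robust zero-chain property of Carmon et al. (2020).

**Lemma 6.** *Let $h:\mathbf R^J\to\mathbf R$ have an $L$-Lipschitz gradient, and let $\eta>0$. There are $\delta_0\in(0,1)$ and a function $\tilde h$ with a $2L$-Lipschitz gradient such that $|\tilde h-h|\le\eta$ and $\|\nabla\tilde h-\nabla h\|\le\eta$. Moreover, if $I$ is invariant for $h$ and $|X_j|<\delta_0$ for all $j\notin I$, then $\tilde h(X)=\tilde h(X_I)$, where $X_I$ is the projection of $X$ onto $I$.*

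Appendix I hides the coordinates and writes $F^\circ$ in the form (1). A lock with $N$ owners fits in an $O(N)$-smooth space. Each component carries a vector of norm $O(\sqrt b)$, and smoothness limits how fast that vector can be switched on. Together with $N\le\tau$, these constraints give (3).

## 5. Discussion

Theorems 1 and 2 settle the complexity of (1) over the class of $K$-smooth norms under Assumption 1. They do not determine the complexity of each individual norm, such as $\ell_p$ for $1<p<2$. The hard instances have extremely large dimension, and their higher derivatives are not uniformly bounded. It remains open whether the same lower bound holds in polynomial dimension.

# Appendices

## A. Proof of Lemma 1

Let $v=\sum_j\mathbf E\|\xi_j\|^2$ and $D(y)=\mathbf Ef(y+\sum_j\xi_j)-f(y)$. Add the $\xi_j$ one at a time. Each first-order term has mean zero, so $|D|\le Lv/2$ everywhere.

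Also, $D'$ is $2L$-Lipschitz. For a unit vector $u$ and $t>0$,

$$tD'(y)u\le D(y+tu)-D(y)+Lt^2\le Lv+Lt^2.$$

Optimizing over $t$ gives $\|D'(y)\|\le2L\sqrt v$. Hence $Z=J^*f'(y+\sum_j\xi_j)$ has squared bias at most $4L^2\|J\|^2v$.

Let $Z_j$ be $Z$ with $\xi_j$ deleted. The Efron–Stein inequality, applied to each Euclidean coordinate, gives

$$\mathbf E\|Z-\mathbf EZ\|^2\le\sum_j\mathbf E\|Z-Z_j\|^2\le L^2\|J\|^2v.$$

Adding the two bounds proves the lemma. □

## B. Proof of Lemma 2

Every step has length at most $\rho$. On the ball of radius $\tau\rho$ about $x_0$, each $\Delta_i$ is $a$-Lipschitz. Therefore $\|\Delta_i(x_t)\|\le a\tau\rho$ and $\|y_t-y_{t-1}\|\le3\rho$.

The error at $t=0$ is zero. For $t\ge1$, with Jacobians evaluated at $x_t$,

$$v_t-F'(x_t)=\big[w_t-g'^*f'(y_t)\big]+(g'_{S_t'}-g')^*\big[f'(\tilde y_t)-f'(y_t)\big]+g'^*\big[f'(\tilde y_t)-f'(g(x_t))\big].$$

Since $S_t'$ is independent of $x_t$ and $y_t$, the first term is a Euclidean martingale. Its second moment is at most $16\tau\rho^2/s$.

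Suppose $K\le\tau$. Then the second term vanishes. If $w$ is a subgradient of $\|\cdot\|^2$ at $y$, convexity and (2) give

$$\|y+u\|^2\le\|y\|^2+\langle w,u\rangle+2K\|u\|^2.$$

The vector $\tilde y_t-g(x_t)$ is a sum of $ts$ martingale differences, each of norm at most $2a\rho/s$. So the third term has second moment at most $8K\tau a^2\rho^2/s$.

Suppose $K>\tau$. The second term has second moment at most $a^2\tau^2\rho^2/s$. By Lemma 1, the third has second moment at most $20a^2\tau^2\rho^2/s$.

In both cases the mean squared error is at most $63\tau(1+a^2\min\{K,\tau\})\rho^2/s\le\rho^2/8$. □

## C. Proof of Theorem 1

Let $\varepsilon_t=v_t-F'(x_t)$, $\hat x=x_t-G_t/2$ and $\beta=\min\{1,\rho/\|G_t\|\}$. Optimality of the proximal step gives

$$\langle v_t,\hat x-x_t\rangle+r(\hat x)-r(x_t)\le-\tfrac12\|G_t\|^2.$$

By convexity of $r$ and smoothness of $F$,

$$\Phi(x_{t+1})-\Phi(x_t)\le-\tfrac\beta4\|G_t\|^2+\tfrac\beta2\|\varepsilon_t\|\|G_t\|\le-\tfrac\beta8\|G_t\|^2+\tfrac12\|\varepsilon_t\|^2.$$

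A step that is not short has $\beta\|G_t\|^2\ge\rho^2$. There are at most $T+\tau\le2T$ short steps.

Let $Z$ be the total number of steps. The method stops only between epochs, so Lemma 2 gives $\mathbf E\sum_t\|\varepsilon_t\|^2\le\rho^2\mathbf EZ/8$. Summing the descent inequality, first with a cap on the number of epochs, yields

$$\tfrac{\rho^2}8(\mathbf EZ-2T)\le1+\tfrac{\rho^2}{16}\mathbf EZ.$$

Removing the cap gives $\mathbf EZ\le20T$.

The proximal map is nonexpansive, so $\|\mathcal G(x_t)-G_t\|\le\|\varepsilon_t\|$. The output is chosen from at least $T$ short steps. Hence

$$\mathbf E\|\mathcal G(x)\|^2\le2\rho^2+\frac2T\cdot\frac{\rho^2}8\cdot20T=\epsilon.$$

By (3), each epoch costs $n+O(\tau s)=O(n)$ queries. The expected number of epochs is at most $20T/\tau=O(1+1/(\tau\epsilon))$. □

## D. Proof of Proposition 1

Put $A=\frac1n\sum_i\|x-\alpha_i\|^2$. Write $y=g(x)+\frac1s\sum_j\xi_j$ and $z=g'(x)+\frac1s\sum_jJ_j$. The pairs $(\xi_j,J_j)$ are independent and centered. They satisfy $\mathbf E\|\xi_j\|^2\le4A$, $\mathbf E\|J_j\|^2\le4A$ and $\|J_j\|\le4$.

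The error equals $g'(x)^*(f'(y)-f'(g(x)))+U$, where $U=\frac1s\sum_jJ_j^*f'(y)$. Lemma 1 bounds the second moment of the first term by $20A/s$.

Deleting pair $j$ changes $U$ by at most $(\|J_j\|+4\|\xi_j\|)/s$. By Efron–Stein, $U$ has variance at most $CA/s$. Finally,

$$\mathbf EU=\frac1s\sum_j\mathbf E\,J_j^*\big(f'(y)-f'(y-\xi_j/s)\big),$$

which has norm at most $8\sqrt A/s$. □

## E. Proof of Lemma 3

We have $\langle\Psi(v),\Psi(v')\rangle=\prod_T\cos(v_T-v_T')$. Differentiating along a direction $u$ gives

$$\|D^k\Psi(v)[u,\dots,u]\|^2=\mathbf E\Big(\sum_T\varepsilon_Tu_T\Big)^{2k}\le(2k-1)!!\,\|u\|^{2k},$$

where the $\varepsilon_T$ are independent signs. Equality holds for $k=1$. Polarization bounds the mixed derivatives.

At $\xi=\mathbf1$ and $v=a_t\mathbf1$, the function $\langle w_t\xi,\Psi(v)\rangle$ has value $1$, gradient $0$ and Hessian $-I$. For small $\delta_1$, the map $v\mapsto v+D\Psi(v)^*(w_t\xi)$ is therefore a $\frac12$-contraction of a ball of small absolute radius about $a_t\mathbf1$. Let $v_t(\xi)$ be its fixed point.

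Implicit differentiation gives the derivative bounds and $Dv_t(\mathbf1)=M_t$. The other claims follow because the ball is small and $a_t\le\pi/8$. □

## F. Proof of Lemma 4

In this proof, $C_\delta$ may depend on $\delta$, while $C$ does not. Neither depends on $\lambda\le1$ or $N$.

**Part (a).** A nonnegative function $u$ with an $L$-Lipschitz gradient satisfies $\|\nabla u\|^2\le2Lu$. So $\omega(u)$ has a bounded, Lipschitz gradient, as does any fixed smooth function of $u$ that is eventually constant. This applies to $u_t$, and hence to $e_t$ and $o(u_t)$. For the other terms it suffices to bound second derivatives along unit-speed lines.

The integrand of $P_t$ is $P(\theta,B)=\theta^2-2q(\theta)B+B^2$, with $B\in[0,1]$. Considering $|\theta|\le2$ and $|\theta|>2$ separately gives

$$0\le P\le9(\theta-B)^2,\qquad |\partial_\theta P|\ge\tfrac23|\theta-B|,\qquad |\partial_BP|\le\min\{C,2|\theta-B|\}.\tag{5}$$

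Its second partial derivatives are bounded. Along a line, $\dot B_t$ is bounded in $L^2$ and $\ddot B_t$ in $L^1$. Hence $|\ddot P_t|\le C_\delta$, and $\omega(P_t)$ has a bounded, Lipschitz gradient.

The cutoff in $\Gamma$ is supported on $\|z\|^2+\|\kappa(\xi)\|^2\le5$ and has a bounded, Lipschitz gradient. On this support, Lemma 3 bounds $\dot\Theta_t$ and $\ddot\Theta_t$ in $\mathcal H_t$. So $\Gamma_t=\langle q(\Theta_t),\kappa(\xi_t)\rangle$ has bounded second derivatives. Also,

$$|\Gamma_t|\le3\|z_t\|\|\kappa(\xi_t)\|,\qquad \|\nabla\Gamma_t\|\le C_\delta(\|z_t\|+\|\kappa(\xi_t)\|).$$

Each term involves at most three blocks, and each block occurs in a bounded number of terms. Summing shows that $\Gamma$, $\nabla\Gamma$ and the Lipschitz constant of $\nabla\Gamma$ are bounded by $C_\delta$. The same summation, together with $u_t=\frac14$ and $P_t\le2$ at the origin, gives (a).

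**Part (b).** Fix a point supported on $I(\mathcal A)$. The functions $V(s)$, $\chi(s)$, $\kappa(s)^2$ and $s^2$ have zero derivative at $0$. Only the terms $\Gamma_t$ with $o(u_{t-1})>0$ need further attention.

Since $\xi_{t-1}$ is supported on subsets of $\mathcal A$,

$$\langle w_{t-1}\xi_{t-1},\Psi(v)\rangle=\varphi(v_{\mathcal A})\prod_{T\notin\mathcal A}\cos v_T$$

for some function $\varphi$. At the critical point of Lemma 3, the value is positive and $|v_T|<\pi/2$. Thus $v_T=0$ for $T\notin\mathcal A$. The Hessian $\mathsf H$ at that point is block diagonal with respect to $\mathcal A$ and its complement.

It follows that $\Theta_t$ is supported on subsets of $\mathcal A$. So is $\nabla_{\xi_t}\Gamma_t=q(\Theta_t)\kappa'(\xi_t)$.

Up to the factor $o(u_{t-1})$, the derivatives of $\Gamma_t$ in $v$ and $z_t$ are those of

$$\big\langle A,\ z_t^0\Psi(2v)+2D\Psi(2v)z_t^1\big\rangle,\qquad A=w_tq'(\Theta_t)\kappa(\xi_t)\ \text{held fixed}.$$

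The vector $A$ is supported on subsets of $\mathcal A$. For $T\notin\mathcal A$, differentiating the second argument in $v_T$ or $z_t^1(T)$ gives a vector supported on sets containing $T$. These derivatives of $\Gamma_t$ therefore vanish.

By implicit differentiation, the contribution through $v$ to the gradient in $\xi_{t-1}$ is $-w_{t-1}^{-1}D\Psi(v)\mathsf H^{-1}\nabla_v\Gamma_t$. This too is supported on subsets of $\mathcal A$, which proves invariance.

If $\mathcal A\ne\mathcal T$, then $\xi_N$ vanishes on a set of measure at least $\frac12$. So $u_N\ge\frac18$, and $o(u_N)=0$ provided $3\delta^2<\frac18$.

**Part (c).** Let $\mathfrak g=\|\nabla G_1\|$, $\nu_t=\|V'(\xi_t)\|$ and $\nu^2=\sum_t\nu_t^2$. Note that $\nu_0=0$ and $\|\kappa(\xi)\|\le\nu$.

*Step 1: rough bounds.* Let $(\mathfrak g_\xi,\mathfrak g_\theta,\mathfrak g_z)$ be the gradient of $G_1+\lambda\Gamma$, where $\mathfrak g_z$ includes the $z^\perp$ component. Its norm is at most $\mathfrak g+C_\delta\lambda$. Take $c_0$ and $\lambda$ small in terms of $\delta$.

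The $z$ component gives $\|z-\zeta(\theta)\|\le2\|\mathfrak g_z\|$. By (5), the gradient of $\omega(P_t)$ in $\theta_t$ has norm at least $c\min\{1,\|\theta_t-B_t\|\}$. Since $\zeta$ is 1-Lipschitz,

$$\|z-\zeta(\theta)\|+\|\theta-B\|\le C(\|\mathfrak g_z\|+\|\mathfrak g_\theta\|).\tag{6}$$

The $\xi$ component and (5) give

$$\big\|(\omega'(u_t)V'(\xi_t))_t-\mathfrak g_\xi\big\|\le C_\delta\|\theta-B\|.\tag{7}$$

By (4), $u_t\le(1+\nu_t)^2/2$, so $\omega'(u_t)\nu_t\ge c\min\{1,\nu_t\}$. We conclude that $\nu\le\frac12$ and $\|z\|\le\frac32$. Hence $\omega'(u_t)\in[\frac14,\frac12]$, and the cutoff in $\Gamma$ equals $1$ nearby.

*Step 2: refined bounds.* Now $\nabla\Gamma$ equals $(q(\Theta_t)\kappa'(\xi_t))_t$ in the $\xi$ components, plus a vector of norm at most $C_\delta\nu$. Substituting into (6) and (7),

$$\|z-\zeta(B)\|+\big\|\big(\omega'(u_t)V'(\xi_t)-\lambda q(\Theta_t)\kappa'(\xi_t)\big)_t\big\|\le C_\delta(\mathfrak g+\lambda\nu).\tag{8}$$

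*Step 3: the correction is accurate to second order.* Write $\zeta(B)_t=\alpha_t(1,\beta_t)$, where

$$\alpha_t=\frac{e_t}{\sqrt{1+\|B\|^2}},\qquad \beta_t=M_{t-1}\big(\mathbf1-\chi(\xi_{t-1})\big).$$

Suppose $e_t>0$. Then $u_{t-1}\le2\delta^2$, so $o(u_{t-1})=1$ and $\|\xi_{t-1}-\mathbf1\|+\|\beta_t\|\le C\delta$. Since $|s-\chi(s)|\le C|V'(s)|$, Lemma 3 gives

$$\|v+\beta_t-a_{t-1}\mathbf1\|\le C(\delta^2+\nu_{t-1}).$$

Taylor's formula and $2a_{t-1}=a_t$ yield

$$\|\Psi(2v)+2D\Psi(2v)\beta_t-w_t\|\le C(\delta^2+\nu_{t-1}).$$

The map $z_t\mapsto\Theta_t$ is linear with norm at most $3$. So for every $t$, including those with $e_t=0$,

$$\|\Theta_t-\alpha_t\mathbf1\|\le C\delta^2\alpha_t+C\nu_{t-1}+3\|z_t-\zeta(B)_t\|.$$

Since $q$ is 1-Lipschitz and $q(\alpha_t)=\alpha_t$, (8) becomes

$$\big\|\big(\omega'(u_t)V'(\xi_t)-\lambda\alpha_t\kappa'(\xi_t)\big)_t\big\|\le C_\delta(\mathfrak g+\lambda\nu)+C\lambda\delta^2\|\alpha\|.\tag{9}$$

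*Step 4: the two forces cannot cancel.* For $w\in[\frac14,\frac12]$, $\alpha\in[0,1]$ and small $\lambda$,

$$|wV'(s)-\lambda\alpha\kappa'(s)|\ge\tfrac18|V'(s)|+\tfrac12\lambda\alpha|s-1|.$$

For $|s|\le\frac18$, this holds because the left side equals $w|s|+\lambda\alpha$. Otherwise it follows from $|s-1|\le9|V'(s)|$ and $|\kappa'(s)|\le C|V'(s)|$.

If $\alpha_t>0$, then $u_t\ge\delta^2/2$, so $\|\xi_t-\mathbf1\|\ge\delta$. The left side of (9) is therefore at least $\nu/16+\lambda\delta\|\alpha\|/4$. Choose $\delta$ so that $C\delta\le\frac18$, and then $\lambda$ so that $C_\delta\lambda\le\frac1{16}$. This gives

$$\lambda\delta\|\alpha\|\le8C_\delta\mathfrak g.\tag{10}$$

Finally, $u_0\le|\mathcal T|a_0^2\le2^{-N}\le\delta^2$ for $N\ge N_0$. If $u_N>\delta^2$, the first $t$ with $u_t>\delta^2$ has $e_t=1$. Then $\|\alpha\|^2\ge\|e\|^2/(1+2\|e\|^2)\ge\frac13$, which contradicts (10) for small $c_0$. Hence $u_N\le\delta^2$ and $o(u_N)=1$. □

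## G. Proof of Lemma 5

**(a)** If $\sigma_k>0$, then $\gamma_k>\tau/2$, and every earlier switch vanishes. Where a switch vanishes, so do its derivatives, because $\chi$ is flat at $0$ and $1$. The inner sum in $\sigma_k$ matters only where it is at most $1$. There its gradient and Hessian are bounded by $C/\tau$ and $C/\tau^2$.

**(b)** Suppose $\|\nabla F^\circ\|<c_1$. Since $|\partial_\sigma G_\sigma|\le1$, the switches contribute at most $C/\tau$ to $\partial F^\circ/\partial\gamma_k$. They contribute only when $\gamma_k\in[\tau/4,3\tau/4]$, where $W'=-1$ and $\kappa'=0$. For large $\tau_0$, no clock can lie in this interval.

Outside it, the partial derivative is $W'(\gamma_k)-\lambda d_{k-1}\kappa'(\gamma_k)$. For small $\lambda$ and $c_1$, each clock therefore satisfies

$$|\gamma_k|+\lambda d_{k-1}\le c_1\qquad\text{or}\qquad|\gamma_k-\tau|\le c_1.$$

Let $k$ be the last clock of the second kind, or $0$ if there is none. By hypothesis $k<m$. Thus $d_k\le c_1/\lambda<1$, which forces $k\ge1$. Also $\sigma_k=1$ and $|\kappa(\gamma_{k+1})|\le c_1$.

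The gradient in the locks of stage $k$ now gives $\frac1b\sum_j\|\nabla G_1^{kj}\|^2\le Cc_1^2$. For small $c_1$, Lemma 4(c) applies to at least three quarters of these locks. Then $d_k=1$, a contradiction.

**(c)** The products $sV'(s)$, $\gamma W'(\gamma)$ and $\theta\,\partial_\theta P$ are bounded below. Since $\|\zeta(\theta)\|\le1$ and $\|D\zeta(\theta)\theta\|\le1$, the last term of $G_\sigma$ has radial derivative at least $-2$ for fixed $\sigma$. Every other dependence on a variable has a bounded derivative that vanishes outside a bounded range of that variable. □

## H. Proof of Lemma 6

Intersections of invariant sets are invariant. For $S\subseteq[J]$, let $P_S$ project onto the smallest invariant set containing $S$. For $s>0$, define

$$h_s(X)=\sum_Sp_{s,S}(X)\,h(P_SX),\qquad p_{s,S}=\prod_{j\in S}\chi\Big(\frac{|X_j|}s-1\Big)\prod_{j\notin S}\Big(1-\chi\Big(\frac{|X_j|}s-1\Big)\Big).$$

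The weights sum to one. Their derivatives of order $k\le2$ are bounded by $C_Js^{-k}$.

On the support of $p_{s,S}$, we have $\|X-P_SX\|\le2s\sqrt J$. By invariance, $\nabla h(P_SX)$ is the gradient of $h\circ P_S$ and is orthogonal to $X-P_SX$. So on this support, $h\circ P_S-h$ is at most $2LJs^2$ in absolute value, and its gradient has norm at most $2Ls\sqrt J$. The product rule gives

$$|h_s-h|\le C_JLs^2,\qquad \|\nabla h_s-\nabla h\|\le C_JLs,\qquad \operatorname{Lip}(\nabla h_s)\le C_JL.$$

If no $|X_j|$ lies in $[s,2s]$, then $h_s$ equals a single $h\circ P_S$ near $X$. Its gradient is locally $L$-Lipschitz there.

Let $\tilde h$ be the average of $h_s$ over $s=s_04^{-k}$, $k=1,\dots,M$, where $M\ge JC_J$. At each point at most $J$ of these scales are exceptional. So $\nabla\tilde h$ is $2L$-Lipschitz. A small $s_0$ gives the approximation bounds.

Let $\delta_0$ be the smallest scale. If $|X_j|<\delta_0$ outside $I$, only sets $S\subseteq I$ have nonzero weight. Neither their weights nor $P_SX$ depend on the coordinates outside $I$. □

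## I. Proof of Theorem 2

Let $\rho=C_1\sqrt\epsilon$. The absolute constant $C_1\ge1$ is fixed in Step 3, and $\epsilon_0$ is chosen after it.

**Step 1: the term $n$.** Take $Y=\mathbf R$, $f(y)=\sqrt{1+y^2}$ and $g_i(x)=x-na\mathbf1[i=i_*]$. Here $i_*$ and $a=\pm1$ are uniform. With at most $n/2$ queries, an algorithm misses $i_*$ and has $|x-a|\ge1$ with probability at least $\frac14$. In that event $F'(x)^2\ge\frac12$. Markov's inequality gives an $\Omega(n)$ bound on expected queries.

**Step 2: the instance.** Suppose $\tau_1\le C_1\sqrt n$. Let $N$ be the least even integer that is at least $\max\{N_0,\min\{K,\tau_1\}\}$, and put

$$\tau=\max\{\tau_0,\tau_1,N\},\qquad b=\lfloor n/N\rfloor,\qquad m=\lfloor1/(\tau\rho^2)\rfloor.$$

By (3), $n\le\tau_1^5\epsilon$. So $n$ is large when $\epsilon_0$ is small, and $b\ge1$. Also by (3),

$$\tau\le C\tau_1,\qquad b\le\tau^2\min\{1,\tau^2\rho^2\}.\tag{11}$$

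If $m<2$, Step 1 suffices. Assume $m\ge2$.

Replace every coordinate of $\xi$, $z$ and $\gamma$ by a block of $D$ coordinates with the same weight. Leave $\theta$ unchanged. In each block, choose a *secret* position independently and uniformly. Let $\Pi x$ read $\theta$ and the secret positions. The other entries of the $z$ blocks form $z^\perp$.

Index $z_t^0$ by $T=[N]$, so that the $z$ blocks are $z_{kjtT}\in\mathbf R^D$ with $T\in\mathcal T\cup\{[N]\}$. Let $Y$ consist of triples $(x,s,y)$, where $s$ is real and $y$ has the same blocks as $z$. With $p=\min\{K,N\}+1$, set

$$\|(x,s,y)\|^2=\|x\|^2+s^2+\sum_k\frac1b\sum_j\Big(\sum_{t,T}\|y_{kjtT}\|_2^p\Big)^{2/p}.$$

Euclidean spaces embed isometrically in $L_p$ through Gaussian variables, and $\ell_2$ sums preserve (2). So $Y$ is $K$-smooth.

Label $bN$ of the components as $i=(j,l)\in[b]\times[N]$. For each $t$ and each $T\ni l$, block $kjtT$ of the *key* $y^{ki}$ is $n/|T|$ times the secret basis vector of $z_{kjtT}$. Its other blocks are zero. The remaining components have zero keys.

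The average $\frac1n\sum_iy^{ki}$ contains exactly the secret basis vector in every block of stage $k$. There are at most $4^N$ pairs $(t,T)$, and $N\le Cp$. Hence $\|y^{ki}\|\le C\sqrt b$.

Let $\pi_R$ be a smooth radial map that is the identity on the ball of radius $R$ and has range in the ball of radius $2R$. Choose it with first and second derivatives bounded by $C$ and $C/R$. Define

$$\Lambda(x,y)=\sum_k\frac1b\sum_j\omega\Big(\sum_{t,T}\big\|z_{kjtT}-\zeta(\theta^{kj})_{tT}\,\pi_1(y_{kjtT})\big\|^2\Big),\qquad y_i(x)=\sum_k\sigma_k(\Pi x)\,y^{ki}.$$

The function $\Lambda$ does not depend on the secrets, and

$$h(\Pi x)+\Lambda\Big(x,\frac1n\sum_iy_i(x)\Big)=F^\circ(x).$$

Because $\|\zeta\|\le1$ and $\pi_1$ is bounded, the residual vector of each lock has bounded first and second derivatives. This holds even with the maximum of the block norms on $y$. Hence $\Lambda'$ is $C$-Lipschitz and $\|\Lambda'\|\le C\sqrt m$.

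Apply Lemma 6 to $h$ in orthonormal coordinates, with $\eta=c_1/4$. Put

$$\begin{aligned}g_i(\rho x)&=\Big(\rho x,\ \rho^2\big[\tilde h(\Pi\pi_Rx)+Q(\|x\|)\big],\ \rho\,y_i(\pi_Rx)\Big),\\ f(x,s,y)&=s+\rho^2\Lambda(x/\rho,y/\rho).\end{aligned}$$

Here $Q(0)=0$ and $Q'(t)=\min\{(t-R/2)_+,\ell+1\}$. The number $\ell=C\sqrt{mN}$ bounds the gradient of the terms other than $Q$ in $\bar F(x)=\rho^{-2}F(\rho x)$. The radius $R\ge2\ell+2+\tau$ is large and independent of $D$.

**Step 3: constants and the gradient bound.** The key part of $g_i$ has first and second derivatives bounded by $C\sqrt b/\tau$ and $C\sqrt b/(\tau^2\rho)$. Both are $O(1)$ by (11). All other first derivatives are $O(1+\rho\sqrt{mN})=O(1)$, and their Lipschitz constants are $O(1)$. The initial gap is $O(\rho^2m\tau)=O(1)$.

Let $C_*\ge1$ bound all these quantities. It does not depend on $C_1$. Replacing $g_i$ by $g_i/C_*$ and $f$ by $C_*^{-3}f(C_*\,\cdot)$ gives Assumption 1 and divides $F$ by $C_*^3$.

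We claim that $\|\nabla\bar F(x)\|\ge c_1/2$ whenever the last clock of $\Pi\pi_Rx$ lies in $[-1,1]$. For $\|x\|\ge R$, the term $Q$ makes the gradient norm at least $1$.

For $\|x\|<R$, the gradient is within $c_1/4$ of $\nabla F^\circ(x)+Q'(\|x\|)x/\|x\|$. The second summand points outward, and it vanishes unless $\|x\|>R/2$. In that region, Lemma 5(c) makes the inward component of $\nabla F^\circ$ at most $c_1/4$ when $R$ is large. The claim now follows from Lemma 5(b).

Set $C_1=4C_*^3/c_1$. At the corresponding points, the normalized objective has $\|F'\|^2\ge4\epsilon$.

**Step 4: each stage costs $\Omega(n)$ queries.** Divide the queries into consecutive rounds of $\lceil bN/4\rceil$. Just before a query in round $k$, let $\mathcal A_j$ consist of the sets $T\in\mathcal T$ that contain some $l$ for which $(j,l)$ has been queried in this round.

Declare the following coordinates *revealed*:

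- all coordinates of earlier stages, and the clock $\gamma_k$;
- the coordinates $I(\mathcal A_j)$ in lock $j$ of stage $k$;
- the coordinates $I(\emptyset)$ in every later lock.

Having $\mathcal A_j=\mathcal T$ requires more than $N/2$ queries to group $j$. This holds for fewer than $b/2$ groups. By Lemma 4(b), $d_k,\dots,d_m$ vanish at points supported on the revealed set. Together with Lemma 4(b) and $V'(0)=W'(0)=0$, this shows that the revealed set is invariant for $h$.

Fix the algorithm's random seed. Consider an oracle that evaluates $\tilde h$ and the switches after setting the unrevealed coordinates to zero. Each answer depends only on secrets that are revealed once that query has been counted. By induction, the other secrets remain independent and uniform given the history.

Each block of $\pi_Rx$ has at most $4R^2/\delta_0^2$ orthonormal coordinates of size at least $\delta_0$. Let $J$ be the number of variables of $h$. A given query makes some unrevealed coordinate this large with probability at most $4JR^2/(\delta_0^2D)$.

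Treat the output as one more query, and take $D$ large. With probability at least $\frac34$, this event never occurs in the first $m-1$ rounds. By Lemma 6, the modified and true oracles then return the same values and Jacobians.

In that case, an output produced within these rounds has its last clock in $[-1,1]$, so $\|F'\|^2\ge4\epsilon$. By Markov's inequality, any algorithm satisfying the guarantee makes $\Omega(mn)=\Omega(n/(\tau_1\epsilon))$ expected queries on some instance. Since $\tau_1\le C_1\sqrt n$, this and Step 1 give $\Omega(\mathcal C)$.

**Step 5: the remaining range.** Suppose $\tau_1>C_1\sqrt n$. Then (3) implies $\tau_1^2\epsilon<1$ and $n\ge\tau_1^4\epsilon$. Hence $n\rho^2\le1$.

Here we need the bound $\Omega(\sqrt n/\epsilon)$, which is the rate of Peng et al. (2026). We include an argument because Assumption 1 also requires 1-Lipschitz components.

Take $Y=\mathbf R$, $f$ the identity, $\tau=\tau_0\sqrt n$ and $m=\lfloor1/(\tau\rho^2)\rfloor$. Replace the locks of stage $k$ by one vector $\xi^k\in L^2([n])$, with uniform measure. Set $u^k=\frac1n\sum_iV(\xi_i^k)$, $d_k=o(u^k)$ and

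$$h=\sum_k\big[\omega(u^k)+W(\gamma_k)-\lambda d_{k-1}\kappa(\gamma_k)\big].$$

Let component $i$ be $h-\lambda\sum_k\sigma_k\,n\,q(\xi_i^k/n)$.

The function $nq(\xi_i^k/n)$ has value $O(n)$, gradient $O(\sqrt n)$ and Hessian $O(1)$. Each component therefore has an $O(1)$-Lipschitz gradient of norm $O(\sqrt m+\sqrt n)=O(1/\rho)$. Since $\omega(u^k)\ge\|\xi^k-\mathbf1\|/\sqrt6$ and $|nq(s/n)|\le|s|$, the average has gap $O(m\tau)$.

Lemma 5(c) holds as before. To check Lemma 5(b), suppose the gradient has norm less than $c_1$. The $\xi^k$ component gives $\|\nabla\omega(u^k)\|\le c_1+C_\delta\lambda$. Thus $\|\xi^k\|\le\frac32$ and $\omega'(u^k)\ge\frac14$. The switches again contribute $O(1/\tau)$ to each clock derivative, so the two alternatives for the clocks are unchanged.

For the last clock $k$ near $\tau$, we obtain

$$\|\omega'(u^k)V'(\xi^k)-\lambda q'(\xi^k/n)\|\le Cc_1.$$

Every entry with $\xi_i^k\le\frac12$ has magnitude at least $\lambda$ in this vector. Therefore

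$$u^k\le16(\lambda+Cc_1)^2+(Cc_1/\lambda)^2\le\delta^2$$

for $\lambda\le\delta/8$ and small $c_1$. So $d_k=1$, which is the same contradiction as before.

Now hide the coordinates, replace $h$ by $\tilde h$, truncate and rescale as in Steps 2 and 3. Take $C_*$ large enough to cover both constructions. A query to component $i$ in round $k$ reveals $\xi_i^k$. While fewer than half of these coordinates are revealed, $u^k\ge\frac18$ and $d_k=0$ at points supported on the revealed set.

Step 4, with rounds of $\lceil n/2\rceil$ queries, gives $\Omega(mn)=\Omega(\sqrt n/\epsilon)$ when $m\ge2$. Step 1 covers $m<2$ and the term $n$. This completes the proof. □
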